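# Algebraic thresholds for facets of the single arc design set with set-ups

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how the convex hull of the constant capacitated single arc design set with set-ups depends on the ratio $d/c$ of its two capacities. The facet conditions given in earlier work on this set are linear in $c$ and $d$ once the numbers $\lfloor ud/c\rfloor$ are fixed. We show that, when the number $n$ of items and the bound $U$ on the integer variable may grow, every integer polynomial inequality $p(\tau)>0$ on $(0,1/2]$ is the exact condition for some set of vertices to form a facet. Here $d/c$ is a unimodular fractional linear function of $\tau$, and the numbers $\lfloor ud/c\rfloor$, $u\le U$, stay fixed. Hence every real irrational algebraic number shares its continued fraction tail with a ratio at which the facet structure changes. For infinitely many $n$ and a suitable $U$, a single choice of the rounded values admits $2^{\Omega(n)}$ such thresholds, each of algebraic degree $\Omega(n)$. The degree is never larger than $n$.

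*Keywords:* Mixed integer programming; Facet-defining inequalities; Parametric polytopes; Universality

## 1. Introduction

Let $N=\{1,\dots,n\}$, and let $0<c<d$ and $U\ge1$ be integers. Our subject is the set

$$X=\Big\{(x,z,y)\in\mathbb R^n_+\times\mathbb B^n\times\{0,\dots,U\}\ \Big|\ \sum_{j\in N}x_j\le dy,\ \ x_j\le cz_j,\ z_j\le y,\ j\in N\Big\}.$$

It is the constant capacitated case of the single arc design set with set-ups of Agra, Doostmohammadi and Louveaux [3], a relaxation of lot-sizing and network design models. After dividing $x$ by $c$, the convex hull of $X$ depends only on $n$, $U$ and $\theta=d/c$. We denote it by $P(\theta)$, or simply $P$, and allow any real $\theta>1$.

Two restrictions of $X$ are classical. For fixed $y$, the convex hull is obtained by adding the flow cover inequalities of Padberg et al. [11]. For $z=\mathbf 1$, it is obtained by adding the residual capacity inequalities of Magnanti et al. [8]. The polytope $P$ itself is described in [2] for $U=1$ and in [3] for $n\le2\lfloor d/c\rfloor$. In general, [3] gives an extended formulation of size $O(nU)$ and several families of facets.

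Which of these families apply depends on the residue $r=d\bmod c$. The lifting analysis in [3, Section 4.1] distinguishes $2r<c$ from $2r\ge c$, then compares $3r$ with $c$ and $2c$, and so on. Carried to the end, these comparisons locate $d/c$ among the fractions with denominator at most $U$. The other facet conditions in [3] are also linear in $c$ and $d$ once the rounded values are fixed. This suggests the following question.

*Can linear case distinctions on $c$ and $d$ determine the facet structure of $P$? If not, which conditions on $d/c$ are needed?*

We use the following terminology. A *cell* is a connected component of $(1,\infty)\setminus\{k/u\mid k\in\mathbb Z,\ 1\le u\le U\}$. Within a cell the vertices of $P(\theta)$ move continuously and carry fixed combinatorial names (Section 2). The *type* of $P(\theta)$ is the family of vertex sets of its facets, written in these names. A ratio in a cell is *critical* if the type is not constant on any neighbourhood of it. Equivalently, the number of facets is not constant near it (Proposition 2.2).

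It turns out that all polynomial conditions occur.

**Theorem 1.1.** *Let $p\in\mathbb Z[\tau]$ be nonzero and let $I\subseteq(1,\infty)$ be a nonempty open interval. There are integers $n,U$, a set $V$ of vertex names, and a fractional linear map $\theta(\tau)$ with integer coefficients and determinant $\pm1$, such that:*

*(i) $\theta$ maps $(0,\frac12]$ into $I$ and into a single cell;*

*(ii) for $\tau\in(0,\frac12]$, $V$ is the vertex set of a facet of $P(\theta(\tau))$ if and only if $p(\tau)>0$.*

**Corollary 1.1.** *A real irrational number has the same continued fraction tail as a critical ratio, for some $n$ and $U$, if and only if it is algebraic. In that case the critical ratios with this tail, over all $n$ and $U$, are dense in $(1,\infty)$.*

The second result is quantitative.

**Theorem 1.2.** *For every nonempty open interval $I\subseteq(1,\infty)$ there is a constant $C$ with the following property. For each $k\ge2$ there are $n\le Ck$, $U$, and a cell $J$ such that:*

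*(i) $I\cap J$ contains at least $\binom{2k}{k}$ critical ratios of algebraic degree $k+2$, and the types on the two sides of each of them differ;*

*(ii) the integer pairs $(c,d)$ with $d/c\in I\cap J$ give more than $\binom{2k}{k}$ types;*

*(iii) for one such pair with $c<d<2n$, $\operatorname{conv}(X)$ has a facet every integer representation of which has a coefficient of absolute value at least $(8k)^k/(4n)$.*

Critical ratios have degree at most $n$, so the order of the degree in (i) is best possible. Suppose that, for integer data in $J$, the type is decided by the signs of finitely many nonzero rational polynomials in $d/c$. By (i), one of them has degree $\Omega(n)$, and their degrees add up to $2^{\Omega(n)}$. All our instances satisfy the assumption $U\le\lceil nc/d\rceil$ of [3].

The closest earlier work is [2, 3]. Explicit hull descriptions are known for several related sets, including integer single node flow sets with constant bounds [1], continuous knapsack sets with two integer variables [4], and some generalizations of the constant capacity flow set [13]. Other polytopes with efficient algorithms are known to have complicated facets; see [5] and, recently, [10]. The idea of encoding polynomial conditions in a face lattice comes from the universality theorems of Mnëv [9] and Richter-Gebert [12]. In those theorems the polytope is designed for the polynomial. Here we can choose only $n$, $U$ and a range for $d/c$, so the polynomial has to be found among the facets of a prescribed polytope.

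Section 2 collects basic facts on vertices and critical ratios. Section 3 introduces a family of inequalities and gives an exact facet condition for it. Section 4 derives the two theorems from this condition, and Section 5 lists open questions. Two auxiliary lemmas are proved in the Appendix. We write $(a)^+=\max\{a,0\}$ and $q(S)=\sum_{j\in S}q_j$, and $\chi^S$ is the incidence vector of $S$.

## 2. Basic properties of $P$

From now on $c=1$, and $\theta$ lies in a cell. The values $u$ of $y$ are called *levels*. Put

$$m_u=\lfloor\theta u\rfloor,\qquad r_u=\theta u-m_u,\qquad s_u=1-r_u .$$

The $m_u$ are constant on the cell and strictly increasing in $u$, and $0<r_u<1$ for $1\le u\le U$. The polytope $P$ has full dimension $2n+1$. We name two kinds of points of $X$ (compare [3, Proposition 2.2]).

* The *integral point* $[u,S,T]$ has $y=u$, $x=\chi^S$, $z=\chi^T$. Here $S\subseteq T\subseteq N$, $|S|\le m_u$, and $T=\emptyset$ if $u=0$.
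* The *fractional point* $[u,S,T,j]$ has $y=u\ge1$, $x=\chi^S+r_u\chi^{\{j\}}$, $z=\chi^T$. Here $S\subseteq T\subseteq N$, $|S|=m_u$, and $j\in T\setminus S$.

**Proposition 2.1.** *Every vertex of $P$ has exactly one name, and the set of names of vertices is constant on a cell.*

*Proof.* Fixing $z$ and $y$ leaves a continuous knapsack polytope, whose vertices are among the named points. Distinct names give distinct points.

The face obtained by fixing $x=\chi^S$ and $z=\chi^T$ is a segment. So $[u,S,T]$ is a vertex exactly when $u$ is the least or the greatest level allowed for $(S,T)$. This depends only on the numbers $m_u$.

For $[u,S,T,j]$, consider the face obtained by fixing $z$ and all $x_i$, $i\ne j$. Since $\theta(u-1)<m_u$, the least value of $y$ on this face is $u$. For $y=u$ the greatest value of $x_j$ is $r_u$. So every fractional point is a vertex. □

**Proposition 2.2.** *(i) A cell contains finitely many critical ratios. Each is algebraic of degree at most $n$.*

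*(ii) A ratio $\theta^*$ in a cell is critical if and only if the number of facets is not constant on any neighbourhood of $\theta^*$.*

*Proof.* (i) The type is determined by the signs of the maximal minors of the matrix with rows $(v,1)$, where $v$ runs over the vertices. Only the $n$ columns of $x$ depend on $\theta$, and their entries are integer polynomials of degree at most one. So each minor is an integer polynomial of degree at most $n$, and a critical ratio is a root of a nonzero minor.

(ii) One direction is clear. Let $\theta^*$ be critical. Take $\theta_k\to\theta^*$ having a common type $\mathcal F$ that differs from the type at $\theta^*$. For $V\in\mathcal F$, let $C_V$ be the convex hull of the vertices of $P(\theta^*)$ named in $V$.

Taking limits of normalized facet inequalities shows that each $C_V$ lies in a facet of $P(\theta^*)$. The sets $C_V$ cover the boundary of $P(\theta^*)$, so each facet is the union of the $2n$-dimensional sets $C_V$ that it contains. If $P(\theta^*)$ had $|\mathcal F|$ facets, its facets would be exactly the sets $C_V$. By Proposition 2.1, $C_V$ has vertex set $V$, so the two types would agree. This is a contradiction. □

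## 3. A family of facet-defining inequalities

Section 3.1 chooses $\theta$ so that some of the $s_u$ are proportional to $\tau,\tau+1,\tau+2,\dots$. Section 3.2 builds an inequality whose coefficients arise by repeated multiplication with these numbers. Section 3.3 shows that it defines the intended facet exactly when an explicit polynomial in $\tau$ is positive.

### 3.1. The choice of capacities

**Definition 3.1.** A *frame* is a tuple $(A,B,G,g)$ of positive integers with $BG-Ag=1$, $A>B$ and $2\le g\le B-2$.

Fix a frame and integers $L\ge4$ and $K\ge L+3$. Note that $A\ge5$. For $\tau\in(0,\frac12]$ put

$$\theta=\theta(\tau)=\frac{(K-\tau)A-G}{(K-\tau)B-g},\qquad \sigma=A-B\theta=\frac1{(K-\tau)B-g}. \tag{1}$$

The map $\theta(\tau)$ has determinant $\pm1$. Define also

$$\mu=KA-G-1,\qquad u_i=(K+i)B-g\quad(0\le i\le L),\qquad U=u_L,\qquad n=\mu+LA+2 .$$

The fractions $\theta(0)$ and $\theta(1)$ are Farey neighbours. Any fraction strictly between them therefore has denominator at least $(2K-1)B-2g>U$. Hence all $\theta(\tau)$, $0<\tau\le\frac12$, lie in one cell.

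The *position* of an integer $k$ is $\langle k\rangle=(k-\mu)/A$. To each level $u$ we attach the numbers

$$\varphi_u=\langle m_u\rangle,\qquad \xi_u=s_u/\sigma-\tau .$$

The levels $u\le u_0-B$ are called *low*. The levels $u_0,\dots,u_L$ are called *main*, and all others are *side* levels. Two side levels play a special role:

$$u^-=u_{L-1}+g,\qquad u^+=u_{L-1}+B-g .$$

**Lemma 3.1.**

*(i) Low levels satisfy $\varphi_u\le-1+1/A$. Every other level $u=u_0+v$ satisfies $\varphi_u=\lceil vA/B\rceil/A$.*

*(ii) Main levels satisfy $\varphi_{u_i}=\xi_{u_i}=i$. Side levels satisfy $\xi_u>L$.*

*(iii) Among the levels strictly between $u_{L-1}$ and $u_L$, the unique minimizer of $\xi_u$ is $u^-$, and $\xi_{u^-}=L+K-1-\tau$.*

*(iv) Among the levels that are not low, the unique minimizer of $r_u$ is $u^+$.*

*Proof.* Let $\rho(v)\in\{0,\dots,B-1\}$ be the residue of $-vA$ modulo $B$. Put $\Delta=1/(B\sigma)=K-\tau-g/B$, so that $\Delta>L+1$. By (1), $\theta u_0=\mu+1-\sigma\tau$. Therefore

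$$\theta(u_0+v)=\mu+1+\Big\lceil\frac{vA}B\Big\rceil-\sigma\Big(\tau+\frac vB+\rho(v)\Delta\Big).$$

For $v=-B$ this gives $m_{u_0-B}=\mu+1-A$. For $-B<v\le LB$, the last bracket lies strictly between $0$ and $B\Delta=1/\sigma$. Hence

$$m_{u_0+v}=\mu+\lceil vA/B\rceil,\qquad \xi_{u_0+v}=v/B+\rho(v)\Delta .$$

Since $\rho(v)=0$ exactly when $B$ divides $v$, this proves (i) and (ii). Since $\Delta>L+1$, the values $\xi_{u_0+v}$ are ordered lexicographically by $(\rho(v),v)$. Finally $\rho(g)=1$ and $\rho(B-g)=B-1$, which gives (iii) and (iv). □

In particular $m_U=n-2$, so $\theta U<n$.

### 3.2. The inequalities

**Definition 3.2.** A *schedule* consists of integers $0\le f<R\le L-2$ and multiples $\pi_0\le\pi_1\le\dots\le\pi_R<L$ of $1/A$, such that $\pi_l\ge l+1$ for all $l$ and

$$\pi_f\le L-1+v/B\le\pi_{f+1}\qquad\text{for } v\in\{g-1,\ g,\ g+1,\ B-g\}. \tag{2}$$

We set $\pi_{R+1}=L$. A schedule defines polynomials in $\tau$ by

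$$\delta_0=1,\qquad \delta_i=A(\tau+i)\sum_{l<i}\big(1-|\pi_l-i|\big)^+\,\delta_l\qquad(1\le i\le R). \tag{3}$$

In words, $\delta_l$ is sent to position $\pi_l$ and shared between the neighbouring integers. What arrives at $i$ is multiplied by $A(\tau+i)$. Each $\delta_l$ has nonnegative coefficients, so it is either identically zero or positive for all $\tau>0$. Define

$$D^-=A\sum_{l\le f}(\pi_l-L+1)^+\delta_l,\qquad D^+=A\sum_{l>f}(L-\pi_l)\,\delta_l,$$

$$\Phi(\tau)=(K-1-\tau)\,D^--(K-\tau)\,D^+. \tag{4}$$

We consider only schedules for which $D^+$ is not identically zero.

Put $\kappa=\delta_0+\dots+\delta_f\ge1$ and $e_l=\kappa-\delta_0-\dots-\delta_l$. Consider the concave function

$$H(t)=\kappa A(\tau+t)-e_0-A\sum_{l=0}^R\delta_l\,(t-\pi_l)^+ .$$

Its slope is $A\kappa$ for $t<\pi_0$, and $Ae_l$ on $(\pi_l,\pi_{l+1})$. Since $e_f=0$, it attains its maximum $H^*$ on $[\pi_f,\pi_{f+1}]$, and

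$$H(L-1)=H^*-D^-,\qquad H(L)=H^*-D^+ .$$

By (2) and Lemma 3.1(i),

$$H(\varphi_u)=H^*\qquad\text{for } u\in\{u^--1,\ u^-,\ u^-+1,\ u^+\}. \tag{5}$$

Using $\tau\le\frac12$ and $A\ge5$, we also have

$$H(1)>0,\qquad H(t)\le1-\kappa A(1-\tau)<-\kappa\quad\text{for } t\le-1+1/A. \tag{6}$$

**Lemma 3.2.** *For $0\le l\le R$, the line through $(l,H(l))$ and $(l+1,H(l+1))$ takes the value $-e_l$ at $t=-\tau$.*

*Proof.* For $l=0$ this holds because $\pi_0\ge1$. The lines for $i-1$ and $i$ meet at $t=i$. The second difference of $(t-\pi_l)^+$ at $i$ is $(1-|\pi_l-i|)^+$, which vanishes for $l\ge i$. So, by (3), the slope drops by $\delta_i/(\tau+i)$ from the first line to the second. The value at $-\tau$ therefore rises by $\delta_i$. □

The items $j\le n-2$ are called *ordinary*. They are partitioned into

$$N_*=\{j\mid\langle j\rangle\le\pi_0\},\qquad N_l=\{j\mid\pi_l<\langle j\rangle\le\pi_{l+1}\}\quad(0\le l\le R).$$

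To every item $j$ we assign a line $\ell_j(t)=a_j(\tau+t)-q_j$, which defines the numbers $a_j$ and $q_j$:

* for $j\in N_*$, $\ \ell_j(t)=(\kappa A+1/\tau)(\tau+t)-\kappa$;
* for $j\in N_l$, $\ \ell_j$ is the line of Lemma 3.2, so that $q_j=e_l$;
* $\ell_{n-1}(t)=H(L)+\dfrac{D^+}{K-1-\tau}\,(t-L)$;
* $\ell_n(t)=H^*$.

For $j\in N_*$ we have $\ell_j(0)=H(0)$, and $\ell_j(t)>H(t)$ for $t>0$. For item $n-1$, Lemma 3.1(iii) and (4) give

$$\ell_{n-1}(\xi_{u^-})=H^*,\qquad \ell_{n-1}(L-1)-H(L-1)=\frac{\Phi(\tau)}{K-1-\tau}. \tag{7}$$

Let $h_0=H(\langle0\rangle)$ and $\lambda=H^*/r_{u^+}$. By (6), $h_0<0<\lambda$. The inequality associated with the schedule is

$$h_0+\sum_{j\in N}q_jz_j-\sum_{j\in N}\frac{a_j}{\sigma}(z_j-x_j)\ \le\ \lambda\Big(\theta y-\sum_{j\in N}x_j\Big). \tag{8}$$

Its slacks at $[u,S,T]$ and at $[u,S,T,j]$ are, respectively,

$$\lambda(\theta u-|S|)-h_0-q(S)+\sum_{i\in T\setminus S}\Big(\frac{a_i}\sigma-q_i\Big), \tag{9}$$

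$$\ell_j(\xi_u)-h_0-q(S)+\sum_{i\in T\setminus(S\cup\{j\})}\Big(\frac{a_i}\sigma-q_i\Big). \tag{10}$$

As in Edmonds' greedy construction [6], the ordinary $q_j$ are the successive increments of a concave function. Indeed, the slopes of $H$ give

$$\kappa=q_1\ge\dots\ge q_{n-2},\qquad h_0+q_1+\dots+q_k=H(\langle k\rangle)\quad(0\le k\le n-2). \tag{11}$$

### 3.3. The facet condition

A set $S$ of ordinary items is *best* if $q(S)=q_1+\dots+q_{|S|}$. A pair $(u,j)$ is a *contact* in each of the following cases:

(a) $j$ is ordinary, $u=u_i$ is main, and $\ell_j(i)=H(i)$;

(b) $j=n-1$ and $u\in\{u^-,U\}$;

(c) $j=n$ and $H(\varphi_u)=H^*$.

Every contact satisfies $\ell_j(\xi_u)=H(\varphi_u)$. Let $V$ consist of

* the names $[u,S,S\cup\{j\},j]$ with $(u,j)$ a contact and $S$ best;
* the names $[u^+,S,S]$ with $S$ best and $|S|=m_{u^+}$.

These are vertices by the proof of Proposition 2.1. They satisfy (8) with equality by (5) and (9)–(11).

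The best sets and the contacts are determined by the maximal intervals on which $H$ is linear. These intervals depend only on which $\delta_l$ vanish. Hence *$V$ does not depend on $\tau$.*

**Proposition 3.1.** *Consider a schedule with $D^+\not\equiv0$, and let $\tau\in(0,\frac12]$. Then $V$ is the vertex set of a facet of $P(\theta(\tau))$ if and only if $\Phi(\tau)>0$. In that case the facet is defined by (8).*

*Proof.* **Step 1. If $\Phi(\tau)>0$, every named point outside $V$ has positive slack.**

By (4), $D^->D^+>0$. Hence $L-1<\pi_f<L$. By concavity, all slopes of $H$ to the left of $L-1$ are at least $D^-$. This has two consequences. First, $a_j>0$ for all $j<n$. Second, by (6),

$$H^*\ge H(1)+(L-2)D^-+D^->3D^- .$$

Moreover $\Phi(\tau)>0$ gives $a_{n-1}<D^-/(K-\tau)$. Using (7) and $K+L-1<2(K-\tau)$, we obtain

$$q_n=-H^*<q_{n-1}=a_{n-1}(K+L-1)-H^*<2D^--H^*<-D^+\le q_{n-2}.$$

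The last inequality holds because $q_{n-2}=H(L)-H(L-1/A)$. Together with (11), this shows that every $S\subseteq N$ with $|S|\le n-2$ satisfies

$$h_0+q(S)\le H(\langle|S|\rangle),\quad\text{with equality exactly when } S \text{ is best}. \tag{12}$$

We claim that for all $u\ge1$ and all $j$,

$$\ell_j(\xi_u)\ge H(\varphi_u),\quad\text{with equality only at contacts}. \tag{13}$$

If $u$ is low, then $\ell_j(\xi_u)\ge-q_j\ge-\kappa>H(\varphi_u)$ by (6). For the other levels we distinguish three cases.

*Case 1: $j$ is ordinary.* By concavity, $\ell_j(i)\ge H(i)$ for every integer $i\ge0$. This settles the main levels. Since $R+1\le L-1$, we also have $\ell_j\ge H$ on $[L-1,\infty)$. At a side level $\xi_u>L$, so $\ell_j(\xi_u)>\ell_j(\pi_f)\ge H^*$.

*Case 2: $j=n-1$.* The convex function $\ell_j-H$ vanishes at $L$, and it is positive at $L-1$ by (7). It is therefore positive on $(-\infty,L-1]$, which settles the main levels. At a side level $u<u_{L-1}$,

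$$\ell_j(\xi_u)>\ell_j(L-1)>H(L-1)\ge H(\varphi_u).$$

At a side level $u>u_{L-1}$, Lemma 3.1(iii) and (7) give $\ell_j(\xi_u)\ge H^*$, with equality only for $u=u^-$.

*Case 3: $j=n$.* The claim follows from the definition of $H^*$.

This proves (13). Every $\ell_j$ is nondecreasing, so

$$a_j/\sigma-q_j=\ell_j(1/\sigma-\tau)\ge\ell_j(1)\ge H(1)>0 .$$

Thus all terms of the sums in (9) and (10) are positive. By (12) and (13), the slack (10) is nonnegative and vanishes only on $V$.

Now consider (9). If $u$ is low, then $h_0+q(S)<0$ by (6) and (12), so the slack is positive. Otherwise Lemma 3.1(iv) gives

$$\lambda(\theta u-|S|)\ge\lambda r_{u^+}=H^*\ge h_0+q(S).$$

Equality throughout requires $u=u^+$, $|S|=m_{u^+}$ and $S$ best. This completes Step 1.

**Step 2. For every $\tau\in(0,\frac12]$, the affine hull of $V$ is the hyperplane of (8).**

Every affine function on $\mathbb R^{2n+1}$ can be written as

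$$h_0'+\sum_jq_j'z_j-\sum_j\frac{a_j'}\sigma(z_j-x_j)-\lambda'\Big(\theta y-\sum_jx_j\Big).$$

Suppose that it vanishes on $V$. Put $\ell_j'(t)=a_j'(\tau+t)-q_j'$ and $H'(\langle k\rangle)=h_0'+q_1'+\dots+q_k'$. Taking $S=\{1,\dots,m_u\}$ gives

$$\ell'_j(\xi_u)=H'(\varphi_u)\qquad\text{for every contact }(u,j)\text{ with } j>m_u. \tag{14}$$

The set $N_*$ has at least $\mu+A$ elements. At level $u_0$, each $(\mu+1)$-subset of $N_*$, with any of its elements as the fractional item, gives a point of $V$. Changing the fractional item shows that $a_j'$ is constant on $N_*$. Exchanging a full item shows that $q_j'$ has a constant value $\kappa'$ on $N_*$.

For (8) itself, $H(0)-\kappa(A\tau-1)=1$. After subtracting a multiple of the equation of (8), we may therefore assume that $H'(0)=\kappa'(A\tau-1)$. We show that all primed coefficients then vanish.

At all positions $t\le\pi_0$ we have

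$$H'(t)=\kappa'\big(A(\tau+t)-1\big). \tag{15}$$

Suppose that (15) holds up to $\pi_l$, and let $j\in N_l$. Since $\langle j\rangle>\pi_l\ge l+1$, equation (14) applies to $(u_l,j)$ and $(u_{l+1},j)$. It gives $q_j'=\kappa'$ and $a_j'=\kappa'A$. So (15) holds up to $\pi_{l+1}$, and by induction up to $L$.

Next apply (14) to $j=n$ and $u=u^--1,u^-,u^-+1$, which are contacts by (5):

$$a_n'(\tau+\xi_u)-q_n'=\kappa'\big(A(\tau+\varphi_u)-1\big).$$

Along these three levels $\varphi_u$ increases strictly, while $\xi_u$ has a strict minimum in the middle. So the three points $(\varphi_u,\xi_u)$ are not collinear, and $\kappa'=a_n'=q_n'=0$.

It follows that $H'=0$, $h_0'=0$, and $q_j'=a_j'=0$ for all ordinary $j$. (For $a'_j$ with $j\in N_*$, use the points at level $u_0$ and $\tau>0$.) The two contacts of item $n-1$ have different values $\xi_u$, so $a'_{n-1}=q'_{n-1}=0$. A point $[u^+,S,S]$ of $V$ gives $\lambda'=0$.

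**Step 3. Conclusion.** If $\Phi(\tau)>0$, Steps 1 and 2 show that (8) defines a facet with vertex set $V$.

Let $\Phi(\tau)\le0$. By Step 2, a facet with vertex set $V$ would lie in the hyperplane of (8), with all other vertices strictly on one side. The origin has slack $-h_0>0$. For $S=\{1,\dots,m_{u_{L-1}}\}$, the vertex $[u_{L-1},S,S\cup\{n-1\},n-1]$ is not in $V$. By (7), its slack is $\Phi(\tau)/(K-1-\tau)\le0$. So there is no such facet. □

**Example 3.1.** Take the frame $(8,5,5,3)$, with $L=4$, $K=7$, $R=2$, $f=1$ and $\pi=(\frac32,\frac{13}4,\frac{31}8)$. Then $n=84$, $U=52$ and $\theta=(51-8\tau)/(32-5\tau)$. We find

$$D^-=2\delta_1=8(\tau+1),\qquad D^+=\delta_2=4(\tau+2),\qquad \Phi=-4(\tau^2-5\tau+2).$$

In terms of the original data, for $94/59\le d/c<51/32$ the set $V$ is the vertex set of a facet if and only if

$$274\,d^2-869\,cd+689\,c^2<0 .$$

Thus $(869+\sqrt{17})/548$ is critical. The pairs $(c,d)=(268,427)$ and $(209,333)$ have the same values $\lfloor ud/c\rfloor$ for all $u\le52$. The quadratic form equals $-2$ for the first pair and $2$ for the second, so only the first has this facet.

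## 4. Polynomial facet conditions

It remains to choose frames and schedules. The next lemma supplies frames near any given ratio.

**Lemma 4.1.** *Let $I\subseteq(1,\infty)$ be a nonempty open interval and let $D\ge2$ be an integer. There is a frame such that $D$ divides $A$, $\ [A/B-1/B^2,A/B]\subseteq I$, and $\frac14\le v/B\le\frac34$ for $v\in\{g-1,g,g+1,B-g\}$.*

See the Appendix for the proof. Since $\theta=A/B-\sigma/B$ and $0<\sigma<1/B$, such a frame has $\theta(\tau)\in I$ for all admissible $K$, $L$ and $\tau$.

In both constructions below we specify $\pi_l$ only for certain *active* indices, which include $0$ and $R$. Every other index receives the value of the next active index above it. This preserves monotonicity and the condition $\pi_l\ge l+1$. No specified position will be at distance less than $1$ from an inactive index in $\{1,\dots,R\}$. By (3) and induction, $\delta_l=0$ for all inactive $l$.

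### 4.1. Arbitrary polynomials

Let $M\ge1$, $W\ge4$ and $Y\ge MW+2$ be integers, and let $\varepsilon_1,\dots,\varepsilon_M\in\{-1,1\}$. Put $b_k=kW$ and

$$F=\prod_{h=1}^M(\tau+b_h),\qquad F_k=\prod_{h<k}(\tau+b_h)\prod_{h\ge k}(\tau+b_h+\varepsilon_k)\qquad(1\le k\le M).$$

Let $\psi_k=1$ if $\varepsilon_k=1$, and $\psi_k=1+\tau/Y$ if $\varepsilon_k=-1$.

**Lemma 4.2.** *Let $p\in\mathbb Z[\tau]$ be nonzero, of degree $M-1$. One can choose $W$, $Y$, the signs $\varepsilon_k$ and positive rationals $\nu_0,\dots,\nu_M$ so that, with $K=Y+5$, the polynomial*

$$\Psi=\Big(1-\frac{1+\tau}K\Big)\nu_0F-\Big(1-\frac\tau K\Big)\sum_{k=1}^M\nu_k\psi_kF_k$$

*is the product of $p$ and a polynomial that is positive on $[0,1]$.*

This lemma is also proved in the Appendix. We now realize $\Psi$ by a schedule. A main stream passes through $b_1,\dots,b_M$. At step $k$, a part of it is diverted to the parallel stream through the positions $b_h+\varepsilon_k$.

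*Proof of Theorem 1.1.* Take the data of Lemma 4.2, and set $R=Y$, $L=Y+2$ and $f=b_M$. For a rational $\omega>0$ define

$$w_k=\begin{cases}4\omega\nu_k,&\varepsilon_k=1,\\ \omega\nu_k/Y,&\varepsilon_k=-1,\end{cases}\qquad w_0=1-\sum_{k=1}^Mw_k,$$

$$\eta_k=\frac{w_k}{1-w_1-\dots-w_{k-1}},\qquad \eta=\frac{\omega\nu_0}{w_0}.$$

Choose $\omega$ so small that $w_0>0$ and $\eta\le\frac14$. Then $0<\eta_k<1$. None of these numbers depends on the frame. So we may apply Lemma 4.1 with $D$ a common denominator of $\frac14,\eta,\eta_1,\dots,\eta_M$.

The active indices and their positions are as follows, where $1\le k<M$.

| $l$ | $0$ | $b_k\pm1$ | $b_k$ | $b_M-1$ | $b_M$ | $b_M+1$ | $Y$ |
|---|---|---|---|---|---|---|---|
| $\pi_l$ | $b_1+\varepsilon_1\eta_1$ | $b_{k+1}\pm1$ | $b_{k+1}+\varepsilon_{k+1}\eta_{k+1}$ | $Y$ | $L-1+\eta$ | $L-\frac14$ | $L-\frac1A$ |

These positions are multiples of $1/A$, are nondecreasing in $l$, and satisfy $\pi_l\ge l+1$. Condition (2) holds by Lemma 4.1. So they define a schedule.

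We have $w_k=\eta_k\prod_{h<k}(1-\eta_h)$ and $w_0=\prod_h(1-\eta_h)$. The recurrence (3) therefore gives

$$\delta_{b_M}=A^Mw_0F,\qquad \delta_{b_M\pm1}=A^M\sum_{k:\ \varepsilon_k=\pm1}w_kF_k,\qquad \delta_Y=A(\tau+Y)\,\delta_{b_M-1}.$$

Consequently

$$D^-=A\eta\,\delta_{b_M}=\omega A^{M+1}\nu_0F,\qquad D^+=\frac A4\delta_{b_M+1}+\delta_Y=\omega A^{M+1}\sum_{k=1}^M\nu_k\psi_kF_k .$$

Thus $D^+\not\equiv0$ and $\Phi=\omega KA^{M+1}\Psi$, which has the sign of $p$ on $(0,\frac12]$. Proposition 3.1 completes the proof. □

*Proof of Corollary 1.1.* By Serret's theorem [7, Theorem 175], two irrational numbers have the same continued fraction tail exactly when they are related by an integer fractional linear map of determinant $\pm1$. Necessity then follows from Proposition 2.2(i).

Conversely, let $\zeta$ be real, irrational and algebraic. Choose a sign and an integer $k$ such that $\tau^*=k\pm\zeta\in(0,\frac12)$. Apply Theorem 1.1 to the minimal polynomial of $\tau^*$ over $\mathbb Z$ and to any interval $I$. This polynomial changes sign at $\tau^*$. So $\theta(\tau^*)\in I$ is critical, and it has the same tail as $\zeta$. □

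### 4.2. The number and degree of the thresholds

*Proof of Theorem 1.2.* Fix a frame from Lemma 4.1 with $D=8$; it depends only on $I$. Put $L=12k+2$ and $K=12k+6$. Then $n=(K+L)A-G+1\le28Ak$. Let $J$ be the cell containing the values $\theta(\tau)$.

Let $b_0=1$, and choose odd integers $b_1<\dots<b_k$ between $8k$ and $12k$. There are $\binom{2k}k$ choices. All of them have the same $n$, $U$ and $\theta(\tau)$. For each choice, take $f=b_k$, $R=b_k+1$ and the schedule

$$\pi_0=\tfrac32,\qquad \pi_{b_i}=b_{i+1},\quad \pi_{b_i+1}=b_{i+1}+1\quad(0\le i<k),$$

$$\pi_{b_k}=L-1+\tfrac2A,\qquad \pi_{b_k+1}=L-\tfrac1A .$$

With $F(\tau)=\prod_{i=0}^k(\tau+b_i)$, the recurrence (3) gives

$$\delta_f=\tfrac12A^{k+1}F(\tau),\qquad \delta_{f+1}=\tfrac12A^{k+1}F(\tau+1).$$

Since $D^-=2\delta_f$ and $D^+=\delta_{f+1}$, the polynomial $\Phi$ is a positive multiple of

$$E_F(\tau)=2(K-1-\tau)F(\tau)-(K-\tau)F(\tau+1).$$

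*The polynomial $E_F$ has exactly one root in $(0,\frac12)$.* On $[0,\frac12]$ it has the sign of $2-\Gamma(\tau)$, where

$$\Gamma(\tau)=\frac{K-\tau}{K-1-\tau}\cdot\frac{\tau+2}{\tau+1}\cdot\prod_{i=1}^k\Big(1+\frac1{\tau+b_i}\Big).$$

The logarithmic derivative of $\Gamma$ is less than $(K-2)^{-2}-\frac14<0$. Moreover $\Gamma(0)>2$ and $\Gamma(\frac12)<\frac53\exp(\frac1{28}+\frac18)<2$. So there is a unique root $\tau_F$. By Proposition 3.1, the corresponding set $V_F$ is the vertex set of a facet exactly for $\tau\in(\tau_F,\frac12]$.

*The polynomial $E_F$ is irreducible.* It has degree $k+2$ and leading coefficient $-1$. Since $K$ and all $b_i+1$ are even, $E_F\equiv\tau^{k+2}\pmod 2$ and $E_F(0)\equiv2\pmod4$. Eisenstein's criterion applies.

*The roots $\tau_F$ are distinct.* The linear map $F\mapsto E_F$ raises the degree of any nonzero polynomial by one, so it is injective. Hence the $-E_F$ are distinct monic irreducible polynomials, and no two have a common root.

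The ratios $\theta(\tau_F)$ prove (i). The roots cut $(0,\frac12)$ into $\binom{2k}k+1$ intervals. Rational values of $\tau$ in two different intervals are separated by some $\tau_F$, so $V_F$ belongs to exactly one of the two types. This proves (ii).

For (iii) take $\tau=\frac12$, that is, $d=(2K-1)A-2G$ and $c=(2K-1)B-2g$. Then $c<d<2n$. Let $\sum_j(\alpha_jx_j+\beta_jz_j)\le\gamma y+\gamma_0$ be an integer representation of the facet with vertex set $V_F$, in the unscaled variables.

Comparison with (8) gives $c\alpha_j+\beta_j=\vartheta(q_j+\lambda)$ for some $\vartheta>0$. The sets $N_*$, $N_0$ and $N_f$ are nonempty, and on them $q_j$ equals $\kappa$, $\kappa-1$ and $0$, respectively. The first two values show that $\vartheta$ is an integer. Hence two of the numbers $c\alpha_j+\beta_j$ differ by at least $\kappa\ge\delta_f\ge(8k)^k$. Since $2(c+1)\le4n$, some coefficient has absolute value at least $(8k)^k/(4n)$. □

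## 5. Conclusions and future research

Although $P$ has a small extended formulation, its facet structure cannot in general be decided by finitely many linear tests on $c$ and $d$ per cell, or by polynomial tests with rational coefficients and bounded degree. Up to unimodular equivalence, its irrational thresholds are exactly the real irrational algebraic numbers. This does not exclude a complete description that is recursive or contains redundant inequalities. It shows what is needed to say exactly which vertex sets form facets.

Theorems 1.1 and 1.2 also hold when the constraints $z_j\le y$ are dropped, a variant proposed in [3]. The only new named points are $[0,\emptyset,T]$ with $T\ne\emptyset$, and Step 1 in the proof of Proposition 3.1 shows that their slack (9) is positive.

Three questions remain open.

* Is every irrational algebraic number greater than $1$ itself critical for some $n$ and $U$? We proved this only up to unimodular equivalence.
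* What is the least $U$ for which an irrational critical ratio exists? Example 3.1 shows that it is at most $52$.
* Is the number of critical ratios in a cell always $2^{O(n)}$?

## 6. Appendix

*Proof of Lemma 4.1.* Fix a point of $I$ and a large prime $B_0>D$. Of two consecutive multiples of $D$, at least one is not divisible by $B_0$. So there is a multiple $A_0$ of $D$, coprime to $B_0$, with $A_0/B_0$ within $2D/B_0$ of the chosen point.

Choose positive integers $G_0,g_0$ with $B_0G_0-A_0g_0=1$. Then $G_0/g_0$ is within $1/B_0$ of $A_0/B_0$. Put

$$(A,B)=(2D+1)(A_0,B_0)+4D\,(G_0,g_0),$$

$$(G,g)=(D+1)(A_0,B_0)+(2D+1)(G_0,g_0).$$

Then $D$ divides $A$, and $BG-Ag=(2D+1)^2-4D(D+1)=1$.

The ratio $A/B$ lies between $A_0/B_0$ and $G_0/g_0$. So for large $B_0$ we have $[A/B-1/B^2,A/B]\subseteq I$ and $B\ge8$. The ratio $g/B$ lies between $\frac{D+1}{2D+1}$ and $\frac{2D+1}{4D}$, and hence in $[\frac12,\frac58]$. The remaining conditions follow. □

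*Proof of Lemma 4.2.* We first solve the limiting equation

$$\nu_0F-\sum_{k=1}^M\nu_kF_k=p \tag{16}$$

in positive rationals. We have $F(-b_i)=0$ for all $i$, $\ F_k(-b_i)=0$ for $i<k$, and $F_k(-b_k)\ne0$. So $F,F_1,\dots,F_M$ form a basis of the polynomials of degree at most $M$. Hence (16) has a unique solution, and it is rational.

Comparing the coefficients of $\tau^M$ gives $\nu_0=\nu_1+\dots+\nu_M$. Evaluating at $-b_i$ and dividing by the derivative $F'(-b_i)$ gives

$$\sum_{k\le i}\nu_k\,\varepsilon_k\prod_{h\ge k,\ h\ne i}\Big(1+\frac{\varepsilon_k}{(h-i)W}\Big)=-\frac{p(-iW)}{(-1)^{i-1}(i-1)!\,(M-i)!\,W^{M-1}}\qquad(1\le i\le M).$$

Let $p_*$ be the leading coefficient of $p$. As $W\to\infty$, the right-hand side tends to

$$\zeta_i=\frac{(-1)^i\,p_*\,(-i)^{M-1}}{(i-1)!\,(M-i)!}.$$

These limits are nonzero, alternate in sign, and do not depend on the $\varepsilon_k$. Choose $\varepsilon_i=\operatorname{sign}\zeta_i$ and put $\zeta_0=0$.

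The limiting system $\sum_{k\le i}\varepsilon_k\nu_k=\zeta_i$ is nonsingular. Its solution is $\nu_i=|\zeta_i|+|\zeta_{i-1}|>0$. So for large $W$ the solution $\bar\nu$ of (16) is positive. Fix such a $W\ge4$.

Now let $Y\to\infty$, with $K=Y+5$. Let $T_Y$ be the rational matrix of the linear map that sends $\nu\in\mathbb R^{M+1}$ to the remainder of $\Psi$ modulo $p$. These matrices converge to the matrix $T$ of the map

$$\nu\mapsto\Big(\nu_0F-\sum_k\nu_kF_k\Big)\bmod p .$$

By the basis property, $T$ has full row rank, and by (16), $T\bar\nu=0$. Hence for large $Y$ the vector

$$\nu^Y=\bar\nu-T_Y^{\mathsf T}\big(T_YT_Y^{\mathsf T}\big)^{-1}T_Y\bar\nu$$

is well defined and rational. It satisfies $T_Y\nu^Y=0$ and tends to $\bar\nu$. (If $p$ is constant, take $\nu^Y=\bar\nu$.)

For $\nu=\nu^Y$, the polynomial $\Psi$ is divisible by $p$, has degree at most $M+2$, and tends to $p$ coefficient by coefficient. So $\Psi/p$ tends to $1$ uniformly on $[0,1]$. For large $Y$, the vector $\nu^Y$ is positive and $\Psi/p$ is positive on $[0,1]$. □
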